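# CONFIDENCE INTERVALS FOR LOCAL POLYNOMIAL SMOOTHERS UNDER ARBITRARY DESIGNS

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies the normal approximation to a Studentized local polynomial smoother when nothing is assumed about the design distribution. The regression function is Hölder smooth of order $\beta$, and the errors have variances bounded below and bounded third absolute moments. Compact, Gaussian, beta and gamma kernels are allowed. The usual confidence interval can fail completely. For each bandwidth sequence of order $n^{-\gamma}$, $0<\gamma<1/d$, there is a design in $\mathbb R^d$ under which, at almost every point, the coverage of the local linear interval tends to zero along a subsequence. A greedy deletion rule, which uses only the design points, repairs the interval in every dimension and degree. The Berry–Esseen error, averaged with respect to the design over a bounded estimation region, is then $O\{(nh^d)^{-1/2}+h^\beta\}$, with a constant free of the design. An undersmoothed interval is asymptotically exact at almost every point. Without deletion, asymptotic normality at the above bandwidths holds almost everywhere if the design has a local dimension greater than $d-1$, and this threshold is sharp for local linear smoothers. For any design, a fixed bandwidth and no smoothing bias, the sample sizes $n\ge h^{-d}$ at which the usual approximation is poor on average form a set of uniformly bounded logarithmic measure.

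*Key words and phrases:* Berry–Esseen bound, beta kernels, effective sample size, gamma kernels, leverage, local polynomial smoother, sparse design.

## 1. Introduction

A local polynomial estimate is commonly reported with a sandwich standard error and a normal critical value. The theory supporting this practice assumes that the design has a positive, continuous density near the point of interest; see Fan and Gijbels (1996), Chen and Qin (2002) and Calonico *et al.* (2018). It is also known that the smoother can be erratic where the design is sparse (Seifert and Gasser (1996)). Chen (2002) proposed beta and gamma kernels as a remedy, arguing that they enlarge the effective sample size. He showed that the fit exists as soon as there are enough distinct interior design points, but his asymptotic theory needs a density bounded away from zero. Thus the theory leaves out the designs that motivate the method. It does not say whether the effective sample size must grow under such designs, or whether the reported standard error can be trusted.

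Consistency for every design was established by Stone (1977), Devroye (1981) and Greblicki *et al.* (1984) for local averages, and by Kohler (2002) for local polynomials with bounded coefficients. Less is known about inference. Bickel and Li (2007) derived bias and variance expansions for designs on smooth manifolds. Schafgans and Zinde-Walsh (2026) proved asymptotic normality of the Nadaraya–Watson estimator for classes of designs with atoms and singular components. The weights of that estimator are controlled directly by the kernel, whereas a local linear fit can rest on one observation even when its window contains very many.

Conditionally on the design, normality requires that no single weight dominate (Eicker (1963), Huber (1973)), and the sandwich estimator of White (1980) is sensitive to high leverage (Chesher and Jewitt (1987)). Armstrong and Kolesár (2018) and Noack and Rothe (2024) use negligibility of the weights as a high-level condition and verify it under assumptions on the design. To our knowledge, no earlier result secures it for local polynomials under every design.

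In this paper we remove all assumptions on the design distribution. We show that the ordinary interval is not valid in this generality, and that kernels of full support do not rescue it. We then show that pruning the sample restores it, with a Berry–Esseen bound of the order familiar from regular designs. Suitably tuned, the rule asymptotically deletes nothing where the design has a positive density. We also determine how regular a design must be, in terms of dimension, for the ordinary interval to work, and we bound how often it can fail. Our statements concern points that are typical for the design, either on average or almost everywhere. They do not cover an exceptional point specified in advance.

Section 2 defines the pruned smoother and states the main bound. Asymptotic properties with and without pruning occupy Sections 3 and 4. Section 5 gives a finite sample summation inequality for the ordinary smoother, which also applies to linear regression. The longer proofs are collected in the Appendix.

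## 2. Pruned local polynomial smoothers

Let $(X_i,Y_i)$ be independent and identically distributed, with

$$Y_i=m(X_i)+\epsilon_i,\qquad i=1,\ldots,n,$$

where $X_i$ has an arbitrary distribution $\mu$ on a Borel set $\mathcal S\subset\mathbb R^d$. Let $\mathcal P$ be the space of polynomials of degree at most $p$, and let $D=\dim\mathcal P$. We smooth at points $x$ of a Borel set $\mathcal S_0\subset\mathcal S$, with a bandwidth $h\in(0,1]$ and a jointly measurable kernel $w_{x,h}(t)\in[0,1]$. Put $w_i=w_{x,h}(X_i)$ and $I_0=\{i:w_i>0\}$.

For $I\subset I_0$, let $\hat P$ minimize $\sum_{i\in I}w_i\{Y_i-P(X_i)\}^2$ over $\mathcal P$, and define

$$\lambda=\lambda(I)=\min\Big\{\sum_{i\in I}w_iQ(X_i)^2:\ Q\in\mathcal P,\ Q(x)=1\Big\}.$$

A minimizer $Q$ satisfies

$$\sum_{i\in I}w_iQ(X_i)P(X_i)=\lambda P(x)\qquad\text{for all }P\in\mathcal P. \tag{2.1}$$

If $\lambda>0$, the estimate $\hat m(x)=\hat P(x)$ is therefore unique, even if $\hat P$ is not. It equals $\sum_{i\in I}\ell_iY_i$, where $\ell_i=w_iQ(X_i)/\lambda$. Write

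$$V=\sum_{i\in I}\ell_i^2,\qquad \hat s^2=\sum_{i\in I}\ell_i^2\{Y_i-\hat P(X_i)\}^2,\qquad T=\frac{\hat m(x)-\sum_{i\in I}\ell_im(X_i)}{\hat s}.$$

Here $\hat s$ is the usual sandwich standard error, and we set $T=0$ if $\hat s=0$. The error of the normal approximation is

$$\Delta(x)=\sup_z\big|\Pr(T\le z\mid X_1,\ldots,X_n)-\Phi(z)\big|.$$

We define the *effective sample size* by

$$\nu=\nu(I)=\min\Big\{\lambda,\ \frac{V}{\max_{i\in I}\ell_i^2/w_i}\Big\}. \tag{2.2}$$

For a plain average over a window, this is the number of points averaged. If $\lambda=0$ we set $\nu=0$, $\Delta=1$ and $\hat s=\infty$.

The *ordinary smoother* uses $I_0$. To define the *pruned smoother*, fix $\tau\ge1$. As long as $\lambda(I_k)>0$, obtain $I_{k+1}$ from $I_k$ by deleting the first index that maximizes $\ell_i^2/w_i$, and then recompute the weights. The pruned smoother uses the first $I_k$ for which

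$$\nu(I_k)\ge\tau^{-1}\max_j\nu(I_j).$$

The responses play no part in this choice.

We use the following conditions, in which $c_0\in(0,1]$, $\beta>0$, $L\ge0$, $\psi:\mathcal S\to\mathbb R^d$ is a Borel map, and $u=|\psi(t)-\psi(x)|/h$. They are required for all $x\in\mathcal S_0$ and $t\in\mathcal S$:

$$\begin{cases}
\text{(i) } E(\epsilon_i\mid X_i)=0,\quad E(\epsilon_i^2\mid X_i)\ge c_0,\quad E(|\epsilon_i|^3\mid X_i)\le c_0^{-1};\\[2pt]
\text{(ii) } |m(t)-m_x(t)|\le L|t-x|^\beta\ \text{ for some } m_x\in\mathcal P \text{ depending only on } x;\\[2pt]
\text{(iii) } c_0\mathbf 1(u\le c_0)\le w_{x,h}(t)\le c_0^{-1}e^{-c_0u},\\
\qquad\ |t-x|\le c_0^{-1}h(1+u)^2,\quad \operatorname{diam}\psi(\mathcal S_0)\le c_0^{-1}.
\end{cases} \tag{2.3}$$

None of them restricts $\mu$. Unless stated otherwise, $c$ and $C$ denote positive constants depending only on $d,p,\beta,c_0$ and $\tau$.

The usual compact kernels and the Gaussian kernel satisfy (iii) with $\psi(t)=t$ and any bounded $\mathcal S_0$. For the kernels $K_{x,b}$ of Chen (2002), take $h=\sqrt b$ and $w_{x,h}(t)=K_{x,b}(t)/K_{x,b}(x)$. Then $-b\log w_{x,h}(t)$ equals $G(x,t)$ for the gamma kernel and $G(x,t)+G(1-x,1-t)$ for the beta kernel, where

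$$(\sqrt t-\sqrt x)^2\le G(x,t)=t-x-x\log(t/x)\le(t-x)^2/t .$$

These inequalities give (iii), with $c_0$ depending only on a fixed $\kappa>0$, in the following cases:

- gamma kernels, with $\psi(t)=\sqrt t$ and $\mathcal S_0=\{0\}\cup[\kappa b,1/\kappa]$;
- beta kernels, with $\psi(t)=\sqrt t-\sqrt{1-t}$ and $\mathcal S_0=\{0,1\}\cup[\kappa b,1-\kappa b]$.

Products of these kernels are covered as well. On compact subsets of the interior one may take $\psi(t)=t$.

Writing $u_i=|\psi(X_i)-\psi(x)|/h$, we measure the amount of data near $x$ by

$$N=N_n(x,h)=1+\sum_{i=1}^n(1+u_i)^{-d-1}.$$

Lemma 2 in the Appendix shows that, for any $I$ chosen from the design,

$$\Delta(x)\le C\nu^{-1/2}\big(1+Lh^\beta N^{1/2}\big). \tag{2.4}$$

The difficulty is that $\nu$ can remain bounded while $N$ tends to infinity. By (2.1), the absolute conditional bias is at most $B=L\sum_{i\in I}|\ell_i||X_i-x|^\beta$.

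**THEOREM 1.** *Assume* (2.3). *For every design distribution $\mu$ and every $n\ge1$, the pruned smoother satisfies*

$$\int_{\mathcal S_0}E\big[\Delta(x)+\min\{1,\hat s(x)+B(x)\}\big]\,\mu(dx)\le C\big\{(nh^d)^{-1/2}+Lh^\beta\big\}. \tag{2.5}$$

*The same bound holds for every fixed design with independent errors, if $\mu$ is replaced by the empirical distribution of the design points.*

*Remark.* Suppose that $L$ and $\beta$ are given, and let $z_\alpha=\Phi^{-1}(1-\alpha/2)$. The interval $\hat m(x)\pm(z_\alpha\hat s+B)$ has conditional coverage at least $1-\alpha-2\Delta(x)$. With $h=n^{-1/(2\beta+d)}$, both its average shortfall in coverage and its average length, truncated at one, are $O(n^{-\beta/(2\beta+d)})$ uniformly over all designs. This is the optimal rate of estimation already for a uniform design (Stone (1980)). Likewise, $(nh^d)^{-1/2}$ is the order of the first Edgeworth term under a smooth positive density (Calonico *et al.* (2018)).

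## 3. Asymptotic properties with pruning

In this section and the next, $\mathcal S_0$ is fixed and (2.3) is assumed for all $h\in(0,1]$. For beta and gamma kernels, countably many such regions cover the whole support. We call $h_n$ a *polynomial bandwidth* if $h_n\asymp n^{-\gamma}$ for some $0<\gamma<1/d$.

A bandwidth that undersmooths for a uniform design may oversmooth for a concentrated one. We therefore also consider, for $n\ge3$, the unique solution $\hat h=\hat h_n(x)\in(0,1]$ of

$$N_n(x,h)\,h^{2\beta}=(\log n)^{-6}. \tag{3.1}$$

It requires $\beta$, but not $L$ or any knowledge of $\mu$.

**THEOREM 2.** *Assume* (2.3), *and let $\mu$ be arbitrary. The pruned smoother has the following properties.*

(i) *With a polynomial bandwidth, $\Delta(x)\to0$ almost surely for $\mu$-almost every $x\in\mathcal S_0$.*

(ii) *With the bandwidth* (3.1), *for $\mu$-almost every $x\in\mathcal S_0$,*

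$$\frac{\hat m(x)-m(x)}{\hat s}\xrightarrow{d}N(0,1)\qquad\text{and}\qquad \hat s=O_p\big(n^{-\beta/(2\beta+d)}\log^6n\big).$$

(iii) *Let $\psi(t)=t$, and let $f$ be the density of the absolutely continuous part of $\mu$. There is a constant $\tau_0=\tau_0(d,p,c_0)$ such that, for $\tau\ge\tau_0$ and a polynomial bandwidth, the probability of any deletion tends to zero at Lebesgue-almost every $x\in\mathcal S_0$ with $f(x)>0$.*

By (ii), the plain interval $\hat m(x)\pm z_\alpha\hat s$ is asymptotically exact at almost every point. The design may be discrete, continuous, carried by a manifold or a fractal, or any mixture of these. By (iii), this protection leaves the limiting distribution unchanged in the classical setting.

## 4. Asymptotic properties without pruning

We now ask when pruning can be omitted. Let $\mathbb B(x,r)$ be the closed ball with centre $x$ and radius $r$. The *local dimension* of $\mu$ at $x$ is

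$$\lim_{r\to0}\frac{\log\mu\{\mathbb B(x,r)\}}{\log r},$$

when the limit exists.

**THEOREM 3.** *Assume* (2.3) *with $\psi(t)=t$, and use a polynomial bandwidth. Suppose that the local dimension exists and exceeds $d-1$ at $\mu$-almost every point. Then the ordinary smoother of any degree satisfies $\Delta(x)\to0$ in probability for $\mu$-almost every $x\in\mathcal S_0$.*

On the line this covers every design of positive local dimension, such as the Cantor distribution. At dimension $d-1$ the conclusion can fail in the strongest sense.

**THEOREM 4.** *Let $p=1$ and $d\ge1$. Assume* (2.3)(iii) *with $\psi(t)=t$ and a region $\mathcal S_0$ with nonempty interior. For every polynomial bandwidth there is a design $\mu$ on $\mathcal S_0$, of local dimension $d-1$ almost everywhere, with the following property.*

*Let $m=0$, and let the errors be independent of the design, with mean zero, finite variance and no atom at zero. For $\mu$-almost every $x$ there is a subsequence of sample sizes along which the ordinary smoother satisfies*

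$$V^{-1/2}\hat m(x)\xrightarrow{d}\epsilon_1\qquad\text{and}\qquad\Pr\{|\hat m(x)-m(x)|\le z\hat s\}\to0\quad\text{for every }z>0.$$

There is no bias in this example, and the errors may be Gaussian. The number of observations in the window tends to infinity, but one of them carries nearly all the variance and has a nearly zero residual. The first limit shows that, for non-Gaussian errors, even the true standard deviation would not restore normality. The design does not depend on the kernel.

## 5. Finite sample behaviour without pruning

The design in Theorem 4 is tuned to a sparse sequence of sample sizes. We show that, for a fixed bandwidth, no design can cause trouble at many sample sizes. Influential observations make $\lambda$ grow faster than linearly in $n$, and this cannot continue because $\lambda\le\sum w_i$.

Given $I$ with $\lambda>0$, let $H$ be the orthogonal projection onto $\{(\sqrt{w_i}P(X_i))_{i\in I}:P\in\mathcal P\}$. Put

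$$\pi_i=w_iQ(X_i)^2/\lambda=\lambda\ell_i^2/w_i,\qquad\rho=\sum_{i\in I}\pi_iH_{ii}.$$

The $\pi_i$ sum to one, so $\rho\in[0,1]$ is an average leverage. Set $\rho=1$ if $\lambda=0$.

**LEMMA 1.** *If $\lambda>0$, then $\pi_i\le H_{ii}$. In all cases, with $\lambda_{(i)}=\lambda(I\setminus\{i\})$,*

$$\sum_{i\in I}\log\frac{1+\lambda}{1+\lambda_{(i)}}\ge1+\frac\rho2-\frac3{1+\lambda}. \tag{5.1}$$

PROOF. The case $\lambda=0$ is immediate. Otherwise let $q_i=\sqrt{w_i}Q(X_i)$. By (2.1), $H^0=H-qq^T/\lambda$ is the projection onto the vectors arising from polynomials that vanish at $x$. Hence $H^0_{ii}=H_{ii}-\pi_i\ge0$.

Add $q_i$ times the $i$th column of $H^0$ to $q$. The resulting vector arises from a polynomial equal to one at $x$. Dropping its $i$th coordinate gives

$$\lambda_{(i)}\le\lambda+q_i^2H^0_{ii}-q_i^2(1+H^0_{ii})^2 .$$

Thus $y_i=1-\lambda_{(i)}/\lambda$ satisfies $y_i\ge\pi_i(1+H_{ii}-\pi_i)\ge\pi_i$. With $\vartheta=\lambda/(1+\lambda)$, the $i$th term of (5.1) is

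$$-\log(1-\vartheta y_i)\ge\vartheta^2(y_i+y_i^2/2)\ge\vartheta^2\pi_i(1+H_{ii}/2).$$

The sum is at least $\vartheta^2(1+\rho/2)\ge1+\rho/2-3(1-\vartheta)$. $\square$

For the ordinary smoother define

$$e_n(h)=\int_{\mathcal S_0}E\min\{1,\nu(I_0)^{-1/2}\}\,\mu(dx).$$

By (2.4), $Ce_n(h)$ bounds the average of $\Delta(x)\mathbf 1(L^2h^{2\beta}N\le1)$. In particular, it bounds the average of $\Delta(x)$ when $m\in\mathcal P$.

**THEOREM 5.** (i) *Under* (2.3)(iii), *for every design distribution,*

$$\sum_{n\ge h^{-d}}\frac{e_n(h)^4}{n}\le C.$$

(ii) *If* (2.3)(iii) *holds on a fixed region for all $h\in(0,1]$, then for every design distribution and Lebesgue-almost every $\gamma\in(0,1/d)$,*

$$\sum_{n\ge16}\frac{e_n(n^{-\gamma})^4}{n(\log\log n)^2}<\infty.$$

(iii) *Consider ordinary least squares, that is, $w_i\equiv1$ and $m\in\mathcal P$, and assume only* (2.3)(i). *Then for every distribution $\mu$ on $\mathbb R^d$,*

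$$\sum_{n>D}\frac1n\int E\{\Delta(x)^2\}\,\mu(dx)\le C_1\log(2D),$$

*where $C_1$ depends only on $c_0$.*

By (i), the sum of $1/n$ over the sample sizes $n\ge h^{-d}$ with $e_n(h)>\varepsilon$ is at most $C\varepsilon^{-4}$. In the setting of (ii), the corresponding sum over $n\le n_1$ is $O\{(\log\log n_1)^2\}$, out of a total of order $\log n_1$. Part (iii) includes linear regression with an intercept and requires no moments of the regressors.

## Appendix

Condition (2.3)(iii) implies

$$\sum\sqrt{w_i}\le CN,\qquad\sum\sqrt{w_i}\,|X_i-x|^\beta\le CNh^\beta,\qquad\sum w_i|X_i-x|^{2\beta}\le CNh^{2\beta}. \tag{A.1}$$

We also use $V\le\sum\ell_i^2/w_i=1/\lambda$ and $\nu\le\lambda\le\sum w_i$.

**LEMMA 2.** *Assume* (2.3). *Let $h$ and $I$ depend only on the design, with $\nu>0$, and put $\eta=\nu^{-1/2}(1+Lh^\beta N^{1/2})$. Conditionally on the design,*

$$\Delta+E\min(1,\hat s+B)+\Pr(\hat s\le c\sqrt V)\le C\eta,\qquad B/\sqrt V\le CLh^\beta N\nu^{-1/2}.$$

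PROOF. Let $a_i=\ell_i/\sqrt V$, so that $\sum a_i^2=1$ and $a_i^2\le w_i/\nu$. The fitted values are $SY$, where $S_{ij}=H_{ij}\sqrt{w_j/w_i}$. Hence $\sum_jS_{ij}^2\le H_{ii}/w_i$. Let $g_i$ be the residuals from fitting the noiseless values $m(X_i)$, and put

$$r=\sum a_i^4+\sum a_i^2H_{ii}/w_i,\qquad\Gamma^2=\sum a_i^2g_i^2 .$$

We have $\sum H_{ii}\le D$ and $\sum w_ig_i^2\le\sum w_i\{m(X_i)-m_x(X_i)\}^2$. Therefore $r\le(D+1)/\nu$ and $\Gamma^2\le CL^2h^{2\beta}N/\nu$, so that $\sqrt r+\Gamma\le C\eta$. We prove

$$\Delta+\Pr(\hat s\le c\sqrt V)\le C(\sqrt r+\Gamma), \tag{A.2}$$

with constants depending only on $c_0$. We may assume that $\sqrt r+\Gamma$ is small.

Let $U^2=\sum a_i^2\epsilon_i^2$ and $\tilde U^2=\sum a_i^2\{\epsilon_i-(S\epsilon)_i\}^2$. The triangle inequality gives $|\hat s/\sqrt V-\tilde U|\le\Gamma$. Moreover,

$$\tilde U^2-U^2=\sum_ia_i^2(S\epsilon)_i^2-2\sum_ia_i^2H_{ii}\epsilon_i^2-2\sum_{i\ne j}a_i^2S_{ij}\epsilon_i\epsilon_j .$$

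The first two sums are nonnegative with expectations at most $Cr$. The third has second moment at most $Cr\max_ia_i^2\le Cr^{3/2}$. Hence

$$\Pr(|\tilde U^2-U^2|>\sqrt r)\le C\sqrt r .$$

Next, $E\min(\epsilon_i^2,4c_0^{-4})\ge c_0/2$. Chebyshev's inequality for these truncated variables gives $\Pr(U^2<c_0/4)\le Cr$. Thus, outside an event of probability $C\sqrt r$,

$$U^2\ge c_0/4\qquad\text{and}\qquad\Big|\frac{\hat s}{U\sqrt V}-1\Big|\le C(\sqrt r+\Gamma).$$

We now use the self-normalized Berry–Esseen theorem (Bentkus *et al.* (1996), Shao (2005)). For independent centred variables $\xi_i$, the Kolmogorov distance of $\sum\xi_i/(\sum\xi_i^2)^{1/2}$ from $N(0,1)$ is at most an absolute constant times $\sum E|\xi_i|^3/(\sum E\xi_i^2)^{3/2}$. For $\xi_i=a_i\epsilon_i$ this bound is at most $C\sum|a_i|^3\le C\sqrt r$. Since $\sup_z|\Phi(z+tz)-\Phi(z)|\le C|t|$ for $|t|\le1/2$, (A.2) follows.

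If $\eta\le1$, then $E\hat s\le\sqrt V\{(E\tilde U^2)^{1/2}+\Gamma\}\le C\sqrt V\le C\eta$. The Cauchy–Schwarz inequality and (A.1) give $B\le CLh^\beta(N/\lambda)^{1/2}\le C\eta$. The last assertion follows from $|a_i|\le(w_i/\nu)^{1/2}$ and (A.1). $\square$

Say that a set $F$ of indices *supports* $x$ if $u_i\le c_0$ for all $i\in F$ and

$$P(x)^2\le\sum_{i\in F}P(X_i)^2\qquad\text{for all }P\in\mathcal P.$$

Let $\delta=\delta_n(x,h)$ be the largest number of disjoint supporting subsets of $\{1,\ldots,n\}$. It is nondecreasing in $n$ and $h$, and $1+\delta\le CN$.

The next lemma uses a potential that falls with each deletion. Dunagan and Vempala (2004) used an argument of this type for outlier removal, with bounds that depend on the numerical precision of the data. Here the potential is $\log\lambda$, and the supporting sets bound it from below.

**LEMMA 3.** *Assume* (2.3)(iii) *and $\delta\ge1$. For $0\le k\le\delta/2$, the fit based on $I_k$ satisfies*

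$$\lambda\ge c\delta\qquad\text{and}\qquad\omega:=\lambda V\ge c(\delta/N)^{2/3}. \tag{A.3}$$

*The pruned smoother satisfies $\nu\ge c\,\delta^{7/4}N^{-3/4}$.*

PROOF. After $k\le\delta/2$ deletions, at least $\delta/2$ of the supporting sets are intact. Hence $\lambda\ge c_0\delta/2$ and

$$\omega\lambda=\sum w_i^2Q(X_i)^2\ge c_0^2\delta/2 .$$

On the other hand, (2.1) with $P=1$ and Hölder's inequality give

$$\lambda=\sum w_iQ(X_i)\le\Big\{\sum w_i^2Q(X_i)^2\Big\}^{1/4}\Big\{\sum w_iQ(X_i)^2\Big\}^{1/4}\Big(\sum\sqrt{w_i}\Big)^{1/2}.$$

By (A.1), $\omega\ge c(\lambda/N)^2$. Multiplying this by the square of $\omega\ge c\delta/\lambda$ proves (A.3).

Let $\pi^{(k)}$ be the largest $\pi_i$ for $I_k$. Using the minimizer for $I_k$ as a competitor for $I_{k+1}$ gives

$$\lambda(I_{k+1})\le(1-\pi^{(k)})\lambda(I_k).$$

Put $K=\lfloor\delta/2\rfloor$. Since $\lambda(I_0)\le CN$ and $\lambda(I_K)\ge c\delta$,

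$$\sum_{k=0}^K\pi^{(k)}\le1+\log(CN/\delta)\le C(N/\delta)^{1/12}.$$

So $\pi^{(k)}\le C\delta^{-1}(N/\delta)^{1/12}$ for some $k\le K$. The second entry in (2.2) equals $\omega/\pi^{(k)}$, and (A.3) gives $\nu(I_k)\ge c\delta(\delta/N)^{3/4}$. The selection rule loses at most a factor $\tau$. $\square$

Partition $\mathcal S_0$ by the preimages under $\psi$ of a grid of cubes of diameter $c_0h$. There are $J\le Ch^{-d}$ nonempty cells $A$. The functions

$$\phi_A(t)=\big[1+\operatorname{dist}\{\psi(t),\psi(A)\}/h\big]^{-d-1}$$

satisfy $\sum_A\phi_A\le C$.

For points $Z_0,\ldots,Z_q$, the leverage of $Z_j$ is $\sup_{P\in\mathcal P}P(Z_j)^2/\sum_{i=0}^qP(Z_i)^2$, with $0/0=0$. The leverages are the diagonal entries of a projection of rank at most $D$. If the points are exchangeable, each leverage therefore has mean at most $D/(q+1)$. This device is familiar from Forster and Warmuth (2002).

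**LEMMA 4.** *Assume* (2.3)(iii). *For $n\le n'\le2n$ and $0\le\theta\le1$,*

$$\int_{\mathcal S_0}E\big[N_{n'}^{\,7/8-\theta}(1+\delta_n)^{-7/8}\big]\,\mu(dx)\le C(nh^d)^{-\theta}.$$

PROOF. Evaluate at an independent point $X_0$ with law $\mu$. Let $n_A$ be the number of $X_0,\ldots,X_n$ in $A$, and let $M_A=\sum_{i=0}^{n'}\phi_A(X_i)\ge n_A$. On $\{X_0\in A\}$ we have $cM_A\le N_{n'}\le CM_A$.

Condition on this event, on which of $X_1,\ldots,X_n$ lie in $A$, on the values of the others, and on $X_{n+1},\ldots,X_{n'}$. Then $n_A$ and $M_A$ are fixed, and the $n_A$ points in $A$ are exchangeable.

For an integer $k\ge1$, form $2k$ disjoint groups of size $q=\lfloor(n_A-1)/(2k)\rfloor$ from these points, leaving out $X_0$. A group fails to support $X_0$ exactly when $X_0$ has leverage greater than $1/2$ after joining it. This has probability at most $2D/(q+1)\le4Dk/n_A$. If $\delta_n<k$, more than half of the groups fail. Markov's inequality gives, conditionally,

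$$\Pr(1+\delta_n\le k)\le8Dk/n_A,\qquad\text{and hence}\qquad E(1+\delta_n)^{-7/8}\le Cn_A^{-7/8}.$$

By symmetry in $X_0,\ldots,X_n$, the integral in the lemma is at most

$$\frac C{n+1}E\sum_{A:\,n_A>0}n_A^{1/8}M_A^{7/8-\theta}\le\frac C{n+1}E\sum_AM_A^{1-\theta}\le C(J/n)^\theta .$$

The last step uses Hölder's inequality and $\sum_AM_A\le Cn$. $\square$

PROOF OF THEOREM 1. If $\delta\ge1$, Lemmas 2 and 3 bound the conditional expectation of the integrand in (2.5) by

$$C(1+\delta)^{-7/8}\big(N^{3/8}+Lh^\beta N^{7/8}\big). \tag{A.4}$$

The bound is trivial if $\delta=0$, because $N\ge1$. Apply Lemma 4 with $n'=n$ and $\theta=1/2,\,0$.

For a fixed design with $n\ge2$, permute the points at random and call the first one $X_0$. The proof of Lemma 4 uses only exchangeability, so it applies to the other $n-1$ points. Restoring $X_0$ to the sample does not decrease $\delta$ and at most doubles $N$. Thus (A.4) has the same average bound. The case $n=1$ is trivial. $\square$

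PROOF OF THEOREM 2. Fix $\gamma_1>0$. Take $n=2^i$ and $h=2^{-k}$ with $1\le k\le\gamma_1(i+1)+1$. Let $x$ have law $\mu$, and restrict all events to $\{x\in\mathcal S_0\}$. Lemma 4 with $\theta=0$ and $\theta=1$ gives

$$\Pr\{N_{2n}>i^3(1+\delta_n)\}\le Ci^{-21/8},\qquad\Pr(N_n<nh^d/i^3)\le Ci^{-3}.$$

Both bounds are summable over the pairs $(i,k)$. Both $\delta$ and $N$ are monotone in $n$ and $h$, and $N_n(x,2h)\le2^{d+1}N_n(x,h)$. The Borel–Cantelli lemma and Fubini's theorem therefore show that, for $\mu$-almost every $x\in\mathcal S_0$, almost surely for all large $n$,

$$N\le C(1+\delta)\log^3n\quad\text{and}\quad N\ge c\,nh^d/\log^3n\qquad\text{for all }h\in[n^{-\gamma_1},1]. \tag{A.5}$$

Whenever $N/\log^3n\to\infty$, Lemma 3 now gives

$$\nu\ge cN(\log n)^{-21/4}. \tag{A.6}$$

For a polynomial bandwidth, $N$ grows at least like a power of $n$. Hence $\eta\to0$ in Lemma 2, which proves (i).

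For (ii), $N\le n+1$ implies $\hat h\ge n^{-1/\beta}$ for large $n$, so (A.5) applies. Together with (3.1) it gives $\hat h\le Cn^{-1/(2\beta+d)}$. Thus $N=\hat h^{-2\beta}(\log n)^{-6}$ again grows at least like a power of $n$. By (A.6) and Lemma 2,

$$\eta=O\big(n^{-\beta/(2\beta+d)}\log^6n\big),\qquad B/\sqrt V=O\{(\log n)^{-3/8}\}.$$

The same lemma then shows that $T$ is asymptotically normal, that $B/\hat s\to0$ in probability, and that $\hat s$ has the stated order.

For (iii), let $\|P\|$ be the supremum of $|P|$ on $\mathbb B(x,c_0h)$. We have $|P(t)|\le C(1+u)^p\|P\|$, and so $w_iP(X_i)^2\le C\|P\|^2$. The second entry in (2.2) is $\sum w_i^2Q(X_i)^2/\max_iw_iQ(X_i)^2$, and $\|Q\|\ge1$. It follows that

$$\nu(I_0)\ge c\inf_{\|P\|=1}\sum_{i:\,u_i\le c_0}P(X_i)^2. \tag{A.7}$$

At Lebesgue-almost every $x$, the total variation of $\mu(dt)-f(x)\,dt$ on $\mathbb B(x,r)$ is $o(r^d)$. For a bounded function $g$ with exponential decay, Chebyshev's inequality then gives

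$$(nh^d)^{-1}\sum g\{(X_i-x)/h\}\to f(x)\int g\qquad\text{in probability.}$$

Apply this to $e^{-c_0|t|}$ and to the monomials of degree at most $2p$ restricted to $\mathbb B(0,c_0)$. If $f(x)>0$, then with probability tending to one,

$$\nu(I_0)\ge c\,nh^df(x),\qquad\max_j\nu(I_j)\le\sum w_i\le Cnh^df(x),$$

where the constants depend only on $d,p$ and $c_0$. Take $\tau_0=C/c$. $\square$

PROOF OF THEOREM 3. We use the following covering bound for polynomial sublevel sets; see Yomdin (2011). If $\|P\|=1$ and $0<\zeta<1$, then

$$Z_P=\{t\in\mathbb B(x,c_0h):|P(t)|\le c\zeta^p\}$$

can be covered by $C\zeta^{1-d}$ balls of radius $\zeta h$.

Fix a small $\xi\in(0,1)$ and put $\zeta=h^\xi$. Almost every point belongs to one of the countably many sets

$$F=\big\{y:\ r^{s+\varepsilon}\le\mu\{\mathbb B(y,r)\}\le r^{s-\varepsilon}\text{ for all }0<r\le r_0\big\},$$

where $s>d-1$, $0<\varepsilon<\xi(s-d+1)/4$ and $r_0>0$ are rational. By the density theorem (Mattila (1995), Chapter 2), we may assume that $x\in F$ and $\mu\{F\mid\mathbb B(x,c_0h)\}\to1$.

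A covering ball that meets $F$ lies in a ball of twice the radius centred in $F$. Hence, uniformly in $P$,

$$\mu(F\cap Z_P)\le C\zeta^{1-d}(\zeta h)^{s-\varepsilon}=o(h^{s+\varepsilon}).$$

Thus $\sup_P\mu\{Z_P\mid\mathbb B(x,c_0h)\}\to0$.

Let $n_x$ be the number of design points in this ball. By (A.5), eventually $n_x\ge\delta\ge cN/\log^3n\to\infty$. Polynomial sublevel sets of bounded degree form a Vapnik–Chervonenkis class, so the uniform law of large numbers holds for them uniformly over distributions. With probability tending to one, at least $n_x/2$ of the points therefore lie outside $Z_P$, simultaneously for all $P$. By (A.7),

$$\nu(I_0)\ge cNh^{2p\xi}/\log^3n .$$

Now (2.4) gives $\Delta\le Ch^{-p\xi}(\log n)^{3/2}(N^{-1/2}+Lh^\beta)$. This tends to zero if $\xi$ is small enough. $\square$

PROOF OF THEOREM 4. Write $t=(y,z)$ with $y\in\mathbb R^{d-1}$; the coordinate $y$ is absent if $d=1$. After a translation, $[0,a_0]^d\subset\mathcal S_0$ for some $a_0>0$. Choose integers $K_k\to\infty$ with $K_k^{2K_k}/k\to0$. Start at an index beyond which $K_k\ge2$ and $K_k^{2K_k}\le k$. The sample sizes $n_k$ are chosen recursively, each sufficiently large in terms of $k$, $a_0$ and the earlier stages. At stage $k$ we write $n=n_k$, $h=h_{n_k}$ and $K=K_k$.

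*The design.* The law of $y$ is a Cantor-type measure on $[0,a_0]^{d-1}$. At stage $k$, divide every previously retained cube into equal cubes with side between $h\log^2n$ and $2h\log^2n$. In each of them retain the central cube of side $h/\log n$, and share the mass equally.

Let $z=\sum_kz_k$, independently of $y$. A *cell* of stage $k$ is specified by a retained cube of that stage and the values of $z_j$ for $j<k$. Let $M$ be $n$ times its probability. This number does not depend on the cube. It is at least $nh^{d-1}$ times a positive constant determined by the earlier stages, so we can require $M\ge k^3$. Given the earlier digits, let

$$n^3z_k=\begin{cases}1&\text{with probability }1/k,\\ K^j(M/k)^{1/2}&\text{with probability }K^{-2/3}/M,\quad j=1,\ldots,K,\\ 0&\text{otherwise.}\end{cases}$$

Call the values in the second line *outlying*. Since $z_k\le n^{-5/2}$, we can require $z\le a_0$ and $\sum_{j>k}z_j\le n_k^{-4}$. Each cell has diameter $o(h)$. For large $n_k$, distinct cells are at least $\frac12h\log^2n$ apart.

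*Its dimension.* The probabilities of outlying digits are summable, so almost every $z$ has only finitely many of them. Its digits up to stage $k$ then have probability at least $c(z)/k!$. This bounds from below the mass of $[z-r,z+r]$ for $2n_{k+1}^{-5/2}\le r<2n_k^{-5/2}$. Requiring $\log k!=o(\log n_k)$ gives local dimension zero for the law of $z$.

For $h_{n_{k+1}}\log^2n_{k+1}\le r<h_{n_k}\log^2n_k$, a ball of radius $r$ has $y$-probability at most

$$Cr^{d-1}\prod_{j\le k}(2\log^3n_j)^{d-1}=r^{d-1-o(1)},$$

where $C$ may depend on $a_0$. For any measure on $\mathbb R^{d-1}$, the mass of such a ball divided by $r^{d-1}$ has a positive lower limit at almost every centre (Mattila (1995), Chapter 2). So $\mu$ has local dimension $d-1$ almost everywhere.

*The fit.* The events $\{n_k^3z_k=1\}$ are independent, and their probabilities have an infinite sum. Almost every $x$ therefore belongs to infinitely many of them. Fix such an $x$, and let $k\to\infty$ along those stages. Define the affine function

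$$v(y,z)=n^3\Big\{z-\sum_{j<k}z_j(x)\Big\}.$$

On the cell of $x$, it exceeds $n^3z_k$ by an amount in $[0,1/n]$, and the kernel weights lie in $[c_0,1]$. With probability tending to one, the sample in this cell has the following three properties.

(a) At most $2M/k$ points have $n^3z_k=1$.

(b) Some outlying value occurs, and none occurs twice. Indeed, the two failure probabilities are at most $\exp(-K^{1/3})$ and $K^{-1/3}$.

(c) At most $2M$ points have $z_k=0$. Over these points, $\sum R(y_i)^2\ge cM\|R\|_\infty^2$ for every affine $R$, where the norm is taken on the retained cube. This follows from the law of large numbers, because the rescaled law of $y$ on that cube tends to the uniform law.

Let $X_o$ be the point with the largest outlying value, and let $v_o=v(X_o)$. Then $M/k=o(v_o^2)$ and $v_o^2=o(M)$. In $\sum w_iv(X_i)^2$, the other outlying points contribute $O(v_o^2/K^2)$, and the other cells contribute at most $O(n^7e^{-c\log^2n})=o(1)$. Using $v/v(x)$ as a competitor gives

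$$\lambda\le\{1+o(1)\}w_ov_o^2=o(M).$$

Write the minimizer as $Q=R(y)+\chi v$. The constraint $Q(x)=1$ gives $|\chi|\le1+\|R\|_\infty$. By (c),

$$cM\|R\|_\infty^2\le C\lambda+CM\chi^2/n^2 .$$

Hence $\|R\|_\infty\to0$, $\chi\to1$ and $Q(X_o)/v_o\to1$. It follows that $\lambda>0$ and $\pi_o\to1$.

Since $\ell_i^2=w_i\pi_i/\lambda$, $w_o\ge c_0$ and $\ell_o>0$, we obtain $\ell_o/\sqrt V\to1$. This proves the first limit. The $i$th residual has conditional variance at most $E(\epsilon_1^2)(1-H_{ii})/w_i$. Because $H_{oo}\ge\pi_o$,

$$E(\hat s^2\mid X_1,\ldots,X_n)\le E(\epsilon_1^2)\frac{1-\rho}\lambda\le E(\epsilon_1^2)\frac{1-\pi_o^2}\lambda=o(V).$$

Thus $\hat s/\sqrt V\to0$ in probability. As $\epsilon_1$ has no atom at zero, the coverage tends to zero. $\square$

PROOF OF THEOREM 5. Write $\lambda_n$ and $\rho_n$ for the ordinary fit to $n$ observations. Put $F_n=E\log(1+\lambda_n)$ and $\bar w=Ew_{x,h}(X_1)$. By symmetry and Lemma 1,

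$$n(F_n-F_{n-1})\ge1+\tfrac12E\rho_n-3E(1+\lambda_n)^{-1}.$$

Divide by $n$ and sum over $n_0<n\le n_1$. We have

$$F_{n_1}\le\log(1+n_1\bar w)\le\log\frac{n_1}{n_0}+\log(1+n_0\bar w),\qquad\sum_{n_0<n\le n_1}\frac1n\ge\log\frac{n_1}{2n_0}.$$

Letting $n_1\to\infty$ gives, for every $x$,

$$\frac12\sum_{n>n_0}\frac{E\rho_n}n\le\log2+E\log\frac{1+n_0\bar w}{1+\lambda_{n_0}}+3\sum_{n>n_0}\frac1nE\frac1{1+\lambda_n}. \tag{A.8}$$

Return to the cells $A$ used in Lemma 4. If $X_0\in A$, then $c_0/\{1+\lambda_n(X_0)\}$ is at most the leverage of $X_0$ among those of $X_0,\ldots,X_n$ that lie in $A$. By symmetry,

$$\int_AE(1+\lambda_n)^{-1}\,\mu(dx)\le\frac D{c_0(n+1)}. \tag{A.9}$$

Also $\sum_A\sup_{x\in A}\bar w\le C\sum_AE\phi_A(X_1)\le C$. Take $n_0=\lceil h^{-d}\rceil$ and integrate (A.8), using $\log t\le t$, (A.9) and $J\le Cn_0$. This gives

$$\sum_{n>n_0}\frac1n\int_{\mathcal S_0}E\rho_n\,\mu(dx)\le C. \tag{A.10}$$

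Lemma 1 gives $\max_i\pi_i\le\rho^{1/2}$. Hence (A.3) with $k=0$ implies

$$\min(1,\nu^{-1/2})\le C(1+\delta)^{-1/2}+C\rho^{1/4}\{N/(1+\delta)\}^{1/3},$$

and this is trivially true if $\delta=0$. Hölder's inequality and Lemma 4, with $\theta=7/8$ and $\theta=0$, yield

$$e_n(h)^4\le C(nh^d)^{-2}+C\int_{\mathcal S_0}E\rho_n\,\mu(dx).$$

Together with (A.10) this proves (i).

For (ii), consider the block $2^j\le\log n<2^{j+1}$ and substitute $v=\gamma\log n$. By (i),

$$\int_0^{1/d}\sum_{n\text{ in the block}}\frac{e_n(n^{-\gamma})^4}n\,d\gamma\le2^{-j}\int_0^{2^{j+1}}\sum_{n\ge e^{dv}}\frac{e_n(e^{-v})^4}n\,dv\le C.$$

Multiply by $j^{-2}$ and sum over $j\ge1$. The series in (ii) has a finite integral in $\gamma$, so it is finite almost everywhere.

For (iii), inequality (A.8) holds with $\bar w=1$. Inequality (A.9) holds with $A=\mathbb R^d$ and with $c_0$ replaced by one. Taking $n_0=D$ and using Jensen's inequality gives

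$$\sum_{n>D}\frac1n\int E\rho_n\,\mu(dx)\le2\log(2D)+6 .$$

In the proof of Lemma 2 we now have $a_i^2=\pi_i$, so $r\le2\rho$ and $\Gamma=0$. The bound (A.2) used only (2.3)(i). It gives $\Delta^2\le C\rho$ with a constant depending only on $c_0$, which completes the proof. $\square$

## References

Armstrong, T. B. and Kolesár, M. (2018). Optimal inference in a class of regression models, *Econometrica*, **86**, 655–683.

Bentkus, V., Bloznelis, M. and Götze, F. (1996). A Berry–Esséen bound for Student's statistic in the non-i.i.d. case, *J. Theoret. Probab.*, **9**, 765–796.

Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds, *IMS Lecture Notes Monogr. Ser.*, **54**, 177–186.

Calonico, S., Cattaneo, M. D. and Farrell, M. H. (2018). On the effect of bias estimation on coverage accuracy in nonparametric inference, *J. Amer. Statist. Assoc.*, **113**, 767–779.

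Chen, S. X. (2002). Local linear smoothers using asymmetric kernels, *Ann. Inst. Statist. Math.*, **54**, 312–323.

Chen, S. X. and Qin, Y. S. (2002). Confidence intervals based on local linear smoother, *Scand. J. Statist.*, **29**, 89–99.

Chesher, A. and Jewitt, I. (1987). The bias of a heteroskedasticity consistent covariance matrix estimator, *Econometrica*, **55**, 1217–1222.

Devroye, L. (1981). On the almost everywhere convergence of nonparametric regression function estimates, *Ann. Statist.*, **9**, 1310–1319.

Dunagan, J. and Vempala, S. (2004). Optimal outlier removal in high-dimensional spaces, *J. Comput. System Sci.*, **68**, 335–373.

Eicker, F. (1963). Asymptotic normality and consistency of the least squares estimators for families of linear regressions, *Ann. Math. Statist.*, **34**, 447–456.

Fan, J. and Gijbels, I. (1996). *Local Polynomial Modelling and Its Applications*, Chapman and Hall, London.

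Forster, J. and Warmuth, M. K. (2002). Relative expected instantaneous loss bounds, *J. Comput. System Sci.*, **64**, 76–102.

Greblicki, W., Krzyżak, A. and Pawlak, M. (1984). Distribution-free pointwise consistency of kernel regression estimate, *Ann. Statist.*, **12**, 1570–1575.

Huber, P. J. (1973). Robust regression: Asymptotics, conjectures and Monte Carlo, *Ann. Statist.*, **1**, 799–821.

Kohler, M. (2002). Universal consistency of local polynomial kernel regression estimates, *Ann. Inst. Statist. Math.*, **54**, 879–899.

Mattila, P. (1995). *Geometry of Sets and Measures in Euclidean Spaces*, Cambridge University Press, Cambridge.

Noack, C. and Rothe, C. (2024). Bias-aware inference in fuzzy regression discontinuity designs, *Econometrica*, **92**, 687–711.

Schafgans, M. and Zinde-Walsh, V. (2026). Multivariate kernel regression in vector and product metric spaces, arXiv:2601.03750.

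Seifert, B. and Gasser, Th. (1996). Finite-sample variance of local polynomials: Analysis and solutions, *J. Amer. Statist. Assoc.*, **91**, 267–275.

Shao, Q.-M. (2005). An explicit Berry–Esseen bound for Student's $t$-statistic via Stein's method, *Stein's Method and Applications* (eds. A. D. Barbour and L. H. Y. Chen), 143–155, Singapore University Press, Singapore.

Stone, C. J. (1977). Consistent nonparametric regression, *Ann. Statist.*, **5**, 595–645.

Stone, C. J. (1980). Optimal rates of convergence for nonparametric estimators, *Ann. Statist.*, **8**, 1348–1360.

White, H. (1980). A heteroskedasticity-consistent covariance matrix estimator and a direct test for heteroskedasticity, *Econometrica*, **48**, 817–838.

Yomdin, Y. (2011). Remez-type inequality for discrete sets, *Israel J. Math.*, **186**, 45–60.
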